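# What Does It Cost to Compile Bounded-Width Search into a Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning problems of bounded width can be solved by polynomial-time search. This suggests that they have polynomial-size policies: search, take the first action, and repeat. We show that this inference fails, and we determine the cost of a policy that accesses transitions through a simulator, as width-based search does. For problems with $N$ atoms and width $k$, a policy that carries $\mu$ bits between steps needs $N^{\Theta(k\log N/\log\mu)}$ simulator calls per step, for all $\log^3N\le\mu\le N$. For feed-forward policies, the cost lies between $N^{\Omega(k\log N/\log\log N)}$ and $N^{O(k\log N)}$. The lower bounds are unconditional, hold at width 1, and apply to every architecture. Assuming one-way functions, we also give explicit STRIPS problems that IW(1) solves from every reachable state but on which every polynomial-size feed-forward policy fails.

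## 1 Introduction

A goal-conditioned policy chooses each action from the current state and the goal. A planner can instead search once and remember the result. Many benchmark problems with a single goal atom have small *width*, and the algorithm IW solves such problems optimally in polynomial time (Lipovetzky and Geffner, 2012). Mao et al. (2023) asked when polynomial-size policy circuits exist, and proposed bounded width as an answer. Their compilation passes from regression width to ordinary width, and then builds a relational neural network that reruns IW at every step.

However, width is a property of the initial state. An optimal action can lead to a state from which the rest of the plan is hard to find again. Some action always preserves the width, but search does not say which one. In this paper, we measure what it costs to overcome this obstacle. Our main result, summarized in Table 1, is a tight tradeoff between the memory of a policy and the lookahead it needs.

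| Memory between steps | Simulator calls per step |
|---|---|
| none | at least $N^{\Omega(k\log N/\log\log N)}$, at most $N^{O(k\log N)}$ |
| $\mu$ bits, $\log^3N\le\mu\le N$ | $N^{\Theta(k\log N/\log\mu)}$ |

*Table 1: The cost of acting in problems of width $k$. Finding a whole plan takes only $N^{O(k)}$ calls.*

Three consequences follow. First, even at width 1, no black-box compilation turns search into a polynomial-size feed-forward policy. Second, polynomial lookahead suffices exactly when the policy has $N^{\Omega(1)}$ bits of memory, so a few registers do not help. Third, bounded width does guarantee optimal feed-forward circuits of quasi-polynomial size. Section 2 gives definitions and the main theorem. Sections 3 and 4 construct the policies. Section 5 gives the lower bound and a companion result for explicit STRIPS problems.

## 2 Preliminaries: Width and Policies

A planning problem is a tuple $\langle F,s_0,g,\mathcal A,\mathcal T\rangle$. States are subsets of a set $F$ of at most $N$ atoms, $s_0$ is the initial state, $g$ is the goal atom, and $\mathcal A$ is the set of actions. The partial transition function $\mathcal T(s,a)$ extends to action sequences. We write $\oplus$ for concatenation and take logarithms in base 2.

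A *tuple* of atoms is a set of at most $k$ atoms. There are $K\le(N+1)^k$ of them. A *plan for* a tuple $t$ leads from $s_0$ to a state containing $t$. The *horizon* $T$ is the length of a shortest plan for $\{g\}$.

**Definition 2.1 (Width; Lipovetzky and Geffner, 2012).** A problem has width at most $k$ if there are tuples $t_0,\dots,t_T$, with $t_0\subseteq s_0$ and $t_T=\{g\}$, such that every optimal plan for $t_i$ extends by one action to an optimal plan for $t_{i+1}$.

The usual definition lets $t_T$ be any tuple whose optimal plans are optimal for $g$. Such a tuple can be replaced by $\{g\}$. Optimal plans for $t_i$ have length $i$. The algorithm IW($k$) is a breadth-first search that discards a state unless it contains a tuple not seen before. It solves problems of width $k$ optimally, using $\mathcal T$ only as a simulator. We give policies the same access.

**Definition 2.2 (Policy).** A *$(Q,\mu)$-policy* knows $F$, $\mathcal A$ and $g$, and has a $\mu$-bit register that is initially zero. At each step it reads the current state and the register, and evaluates $\mathcal T$ on at most $Q$ adaptively chosen state–action pairs. It then outputs an action and overwrites the register. It may use randomness and unlimited computation. An inapplicable action ends the run in failure. The policy *solves* a problem if it reaches $g$ with probability at least $1/2$. It is *feed-forward* if $\mu=0$.

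For example, any network that maps states to actions and contains at most $Q$ simulator gates is a $(Q,0)$-policy, whatever its depth, arity or precision.

Let $\mathcal W(N,k)$ be the class of problems with width at most $k$, at most $N$ atoms, at most $N^k$ actions, and horizon at most $N$. Let $Q_k(N,\mu)$ be the least $Q$ for which some $(Q,\mu)$-policy solves all of them.

**Theorem 2.1 (Memory and lookahead).** Fix $k\ge1$. For all large $N$ and all $0\le\mu\le N$:

1. $Q_k(N,\mu)\ge N^{k\log N/(320\log(\mu+\log N))}$.
2. If $\mu\ge\log^3N$, then $Q_k(N,\mu)\le N^{O(k\log N/\log\mu)}$.
3. $Q_k(N,0)\le N^{O(k\log N)}$.

The hidden constants are absolute. The policies in parts 2 and 3 are deterministic and execute optimal plans.

## 3 Search with Waypoints

### 3.1 Why Replanning Fails

Consider a STRIPS problem with $s_0=\{o\}$ and the following actions, tried in the order listed. Here $X\to Y$ requires $X$, deletes $X$ and adds $Y$, while $X\Rightarrow Y$ requires $X$ and adds $Y$.

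$$o\to\alpha;\quad o\to x,w;\quad o\to c_1;\quad x\to\alpha;\quad x\to\beta;$$
$$\alpha,w\Rightarrow\gamma;\quad \beta,w\Rightarrow\gamma;\quad\beta,\gamma\Rightarrow g;\quad c_1\to c_2;\quad c_2\to c_3;\quad c_3\to g.$$

The chain $o,c_1,c_2,c_3,g$ shows that the width is 1. From $s_0$, IW(1) discards $\{\alpha,w\}$ and returns the optimal plan through $\{x,w\}$, $\{\beta,w\}$ and $\{\beta,w,\gamma\}$. Restarted at $\{x,w\}$, it keeps $\{\alpha,w\}$, finds $\gamma$ below it, and discards $\{\beta,w,\gamma\}$. It finds no plan.

**Remark.** The proof of Theorem 4.2 of Mao et al. (2023) argues that a restarted search reproduces the rest of the trajectory. The example shows that this step can fail. Theorem 2.1 shows that it has no polynomial repair that uses only Definition 2.1 and a simulator. Replanning does work under the stronger assumption that the width is bounded from every solvable state.

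### 3.2 Recursive Search

We need plans that can be reconstructed from a few remembered tuples. Fix $b\ge2$ and orders on actions and tuples. The deterministic procedure $\mathrm{Route}(s,n)$ returns a partial table indexed by tuples. Its entry for $u$ is a sequence of $n$ actions from $s$ to a state containing $u$, stored with that state.

- If $n=1$, the entry for $u$ is the first action $a$ with $u\subseteq\mathcal T(s,a)$.
- If $n>1$, split $n$ into $r=\min(b,n)$ nearly equal parts $n_1,\dots,n_r$. Start with a list containing the empty sequence. In round $j$, compute $\mathrm{Route}(\mathcal T(s,p),n_j)$ for every listed $p$. For each tuple $u$, keep the first defined sequence $p\oplus\mathrm{Route}(\mathcal T(s,p),n_j)[u]$. These sequences form the next list. Return the table from round $r$.

For $n>1$, each entry comes with *waypoints* $u_1,\dots,u_r$, where $u_r=u$. Its $j$-th piece is $\mathrm{Route}(s',n_j)[u_j]$, where $s'$ is the state at which that piece starts.

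**Lemma 3.1.** If $n\le b^h$, then $\mathrm{Route}(s,n)$ makes at most $|\mathcal A|(bK)^h$ simulator calls. If $s$ ends an optimal plan for $t_i$ and $i+n\le T$, then $\mathrm{Route}(s,n)[t_{i+n}]$ is defined.

*Proof.* For $n>1$ there are at most $bK$ recursive calls, each with length at most $b^{h-1}$. This gives the first claim.

For the second, use induction on $n$. The case $n=1$ is Definition 2.1. Any sequence of $m$ actions from $s$ to a state containing $t_{i+m}$ completes an optimal plan for $t_{i+m}$. So the induction hypothesis applies to whichever sequence is kept, and round $j$ produces an entry for $t_{i+n_1+\dots+n_j}$. ∎

## 4 Policy Construction

### 4.1 Compilation with Memory

**Theorem 4.1.** Let $b\ge2$ and $h=\lceil\log_bN\rceil$. A deterministic $(Q,\mu)$-policy with $Q\le2N|\mathcal A|(bK)^h$ and $\mu=O(bhk\log N)$ solves every problem in $\mathcal W(N,k)$ optimally.

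*Proof.* The register holds a stack of pairs $(n,u)$. The stack represents the plan obtained by following $\mathrm{Route}(\cdot,n)[u]$ for each pair in turn, starting at the current state $s$.

If the stack is empty, the policy finds the least $n\le N$ for which $\mathrm{Route}(s,n)[\{g\}]$ is defined, and pushes $(n,\{g\})$. At $s_0$ this gives $n=T$, by Lemma 3.1.

While the top pair $(n,u)$ has $n>1$, the policy computes $\mathrm{Route}(s,n)$ and replaces the pair by $(n_1,u_1),\dots,(n_r,u_r)$, with the first on top. This does not change the represented plan. The policy then pops $(1,u)$ and outputs $\mathrm{Route}(s,1)[u]$. The remaining stack represents the rest of the plan.

The stack performs a depth-first traversal of a tree of degree at most $b$ and depth at most $h$. It therefore holds at most $bh$ pairs, each of $O(k\log N)$ bits. A step invokes Route at most $N+h\le2N$ times. ∎

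For $\log^3N\le\mu\le N$, take $b=\lfloor\mu^{1/4}\rfloor$. The register then needs $O(k\mu^{1/4}\log^2N)=O(k\mu^{11/12})$ bits, which is at most $\mu$ for large $N$. Also $h=O(\log N/\log\mu)$. This proves Theorem 2.1(2).

### 4.2 Compilation without Memory

**Theorem 4.2.** A deterministic feed-forward policy with $N^{O(k\log N)}$ calls per step solves every problem in $\mathcal W(N,k)$ optimally. For STRIPS problems, it is a Boolean circuit of size $N^{O(k\log N)}$ whose inputs are the state, the goal and the action descriptions.

*Proof.* Take the policy of Theorem 4.1 with $b=2$, so that $\mu=O(k\log^2N)$ and $Q=N^{O(k\log N)}$. At a state $s$, simulate it for up to $N$ steps from each of the $2^\mu$ register contents. Abandon any simulation that becomes undefined or exceeds its resource bounds. Let $V(s)$ be the fewest steps in which a simulation reaches $g$, and output the first action of such a simulation.

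The rest of that simulation is among those tried at the next state. So $V$ decreases at every step, and $V(s_0)=T$. Each step makes at most $2^\mu N(Q+1)$ calls. For STRIPS problems the running time is polynomial in this bound, and unrolling the computation gives the circuit. ∎

This proves Theorem 2.1(3).

## 5 Hard Problems for Policies

### 5.1 Nested Gadgets

Fix a depth $d\ge2$, a positive multiple $\ell$ of 4, and an even number $M\ge32$. The actions are $[M]=\{1,\dots,M\}$.

**The graph.** A gadget of level 0 consists of one *spine* vertex. A gadget $G$ of level $j\ge1$ has spine vertices $v_0,\dots,v_\ell$ and $\ell$ *stages*. Stage $i$ starts at $v_{i-1}$ and has $M$ disjoint *children* $G_{i,1},\dots,G_{i,M}$ of level $j-1$. Action $a$ leads from $v_{i-1}$ to the first spine vertex of $G_{i,a}$. At the last spine vertex of that child, action 1 *leaves* it and leads to $v_i$.

The whole graph is a single gadget of level $d$, called the *root*. The *layer* of a vertex is its distance from the root's first vertex. The number $n_j$ of layers in a level-$j$ gadget satisfies $n_0=1$ and $n_j=\ell n_{j-1}+\ell+1$. Hence the last layer is $T\le3\ell^d$. A traversal of $G$ chooses one child per stage, and these choices form its *word* $(a_1,\dots,a_\ell)$.

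**Keys and decoys.** Each layer at which stages start receives an independent uniform *key* in $[M]$. All stages starting at that layer share it. Each individual stage independently receives a *decoy*, uniform among the other $M-1$ actions. The key child and the decoy child are *safe*, as is the root. All other children are *traps*.

A word is *clean* if it chooses the key or the decoy in every stage. A clean word is *lucky* if it chooses the key in more than $3\ell/4$ stages, and *typical* otherwise. The empty word of a level-0 gadget counts as typical. There is one restriction on movement:

> A trap cannot be left after a traversal whose word is typical.

A *walk* is an action sequence that follows the graph from the root's first vertex and obeys this restriction.

**Marks.** Let $C=\{0\}\cup([d]\times[M])$ be a set of colors. The root has color 0, and a key child inherits the color of its parent. Any other child $G_{i,a}$ of a level-$j$ gadget has color $(j,a)$. Each layer $\tau$ receives an independent uniform permutation $\pi_\tau$ of $C$. If a gadget has color $c$, its spine vertex in layer $\tau$ has the *mark* $(\tau,\pi_\tau(c))$.

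Fix an injection $C\to[B]^k$. We represent a mark by $k$ atoms, each recording the layer, a coordinate, and the digit in that coordinate.

**States.** Let $W\le M^{T+1}$ be the number of action sequences of length at most $T$. Each sequence receives an independent uniform *name* of $\lambda=2\lceil\log W\rceil+\ell$ bits, represented by $\lambda$ atoms. The *state* of a path in the graph consists of its name and the mark of its last vertex, together with $g$ if its length is $T$.

When the names are distinct, this defines a planning problem. The initial state is that of the empty walk. If $w\oplus a$ is a walk, then $\mathcal T$ takes the state of $w$ and the action $a$ to the state of $w\oplus a$. Elsewhere $\mathcal T$ is undefined.

**Lemma 5.1.** The problem has width at most $k$ and horizon $T$. Every plan whose first action enters a trap leaves some gadget with a lucky word.

*Proof.* For $\tau<T$, let $t_\tau$ consist of the atoms of the mark $(\tau,\pi_\tau(0))$. Every plan for $t_\tau$ has length $\tau$ and ends on the spine of a gadget of color 0. Such a gadget is safe, and its parent, if any, also has color 0. If a stage starts at this vertex, choose its key. Otherwise leave the gadget. Either action reaches a vertex of color 0 in the next layer, as Definition 2.1 requires.

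For the second claim, take a trap of least level among those the plan traverses. Its word is not typical, so its level is positive. The word is clean by minimality. Hence it is lucky. ∎

### 5.2 The Lower Bound

**Theorem 5.1.** Put $q=(Q+1)T$ and $R=2(\ell(\ell+2)M)^d$. For every $(Q,\mu)$-policy, some problem constructed above is solved with probability at most

$$\varepsilon=\frac2M+Q\Big(\frac4M\Big)^{d-1}+Q\Big(\frac{32}M\Big)^{\ell/4}+5q^2\,2^\mu R\,e^{-\ell/8}.$$

*Proof idea.* The policy must either make a safe first move or execute a lucky word. To test whether a gadget is safe, it needs a typical word, and so it must find decoys among the children. Each level multiplies the cost of this test by about $M$.

Lucky words are easy to find in advance, because comparing marks across parallel gadgets reveals the keys. Once the policy enters a gadget, however, the parallel gadgets are out of reach. Key and decoy then look alike, and the register is too small to record which is which. The full proof is in Appendices A.1–A.4. Appendix A.5 chooses parameters to obtain Theorem 2.1(1).

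### 5.3 Explicit STRIPS Problems

Theorem 5.1 relies on simulator access. Our last result lets the policy depend arbitrarily on the action descriptions. It concerns the property commonly measured in experiments, namely that IW(1) finds a plan. This is weaker than having width 1.

**Theorem 5.2.** Suppose there are one-way functions secure against polynomial-size circuits. Then there are polynomial-time constructible STRIPS action sets and goals, with efficiently samplable initial states, such that:

1. IW(1), with any action order, finds a plan from every reachable state.
2. Every polynomial-size family of randomized circuits, used as a feed-forward policy, has negligible probability of reaching the goal in polynomially many steps.

*Proof idea.* The agent can repeatedly replace a lock by a new one. The new password is visible during the replacement, but is erased before it can be entered. IW retains it in its table of atoms already seen, whereas a feed-forward policy loses it. The full proof is in Appendix B.

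**Remark.** These problems have no dead ends and have plans of polynomial length. They would have polynomial-size optimal policies if P = NP, so an unconditional proof would separate P from NP.

## 6 Related Work and Conclusion

Width and IW are due to Lipovetzky and Geffner (2012), and Francès et al. (2017) showed that width-based planners remain competitive with only a simulator. Mao et al. (2023) posed the compilation question studied here. Bonet and Geffner (2024) work in the opposite direction, deriving bounded width from suitable optimal policies. Their definition of width is more permissive, so our lower bound applies to it too. Our upper bounds use the original definition. Recognizing width 1 is coNP-complete (see Kaczmarczyk and Schierreich, 2026), but this does not determine the cost of acting when the width is promised.

Jonsson et al. (2000), Liberatore (2004), and Bäckström and Jonsson (2012) rule out compact policies or plans for classes in which planning is itself intractable. In our problems, planning is easy. Weisfeiler–Leman limits on learned policies (Drexler et al., 2024) concern particular architectures, while ours concern memory. Our simulator bound also covers policies with a fixed number of registers and modes, the form of memory used by Drexler et al. (2026).

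Several of our tools have precedents. Route follows the recursive reachability methods of Savitch (1970) and Barnes et al. (1998), with tuples in place of vertices. Junyent et al. (2021) nest IW over state abstractions. The memory removal in Theorem 4.2 is a rollout argument in the style of Bertsekas et al. (1997). Tests that require the answers to lower-level tests appear in recursive Fourier sampling (Bernstein and Vazirani, 1997), and random vertex names appear in Childs et al. (2003). Appendix B uses the forward-secure generator of Bellare and Yee (2003).

**Conclusion.** With simulator access, bounded width makes planning polynomial and feed-forward control quasi-polynomial, and memory interpolates between the two at a tight rate. Two questions remain open. Without memory, our exponents differ by a factor of $\log\log N$. We also have not shown that explicit STRIPS problems of bounded width need superpolynomial circuits. A general polynomial construction for them would have to use more than the ability to simulate actions.

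## References

- C. Bäckström and P. Jonsson. Algorithms and limits for compact plan representations. *JAIR*, 2012.
- G. Barnes, J. Buss, W. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.*, 1998.
- M. Bellare and B. Yee. Forward-security in private-key cryptography. *CT-RSA*, 2003.
- E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 1997.
- D. Bertsekas, J. Tsitsiklis, and C. Wu. Rollout algorithms for combinatorial optimization. *J. Heuristics*, 1997.
- B. Bonet and H. Geffner. General policies, subgoal structure, and planning width. *JAIR*, 2024.
- A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, and D. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.
- D. Drexler, S. Ståhlberg, B. Bonet, and H. Geffner. Symmetries and expressive requirements for learning general policies. arXiv:2409.15892, 2024.
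- D. Drexler, S. Ståhlberg, M. Fritzsche, and B. Bonet. Learning how to search for plans with exponentially less space. arXiv:2610.10954, 2026.
- G. Francès, M. Ramírez, N. Lipovetzky, and H. Geffner. Purely declarative action descriptions are overrated: Classical planning with simulators. *IJCAI*, 2017.
- J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- P. Jonsson, P. Haslum, and C. Bäckström. Towards efficient universal planning: A randomized approach. *Artif. Intell.*, 2000.
- M. Junyent, V. Gómez, and A. Jonsson. Hierarchical width-based planning and learning. *ICAPS*, 2021.
- A. Kaczmarczyk and Š. Schierreich. Computing, or even approximating, planning width is hard, really. arXiv:2612.25088, 2026.
- P. Liberatore. On polynomial sized MDP succinct policies. *JAIR*, 2004.
- N. Lipovetzky and H. Geffner. Width and serialization of classical planning problems. *ECAI*, 2012.
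- J. Mao, T. Lozano-Pérez, J. Tenenbaum, and L. Kaelbling. What planning problems can a relational neural network solve? *NeurIPS*, 2023.
- W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *JCSS*, 1970.

# Appendix

Appendix A proves the simulator lower bound. Appendix B proves the result for explicit STRIPS problems.

## A Proofs for the Simulator Lower Bound

### A.1 Hiding Names and Keys

We bound the success probability over the random construction. By averaging, we may fix the policy's coins. Its decision procedure is then deterministic, though it may depend on the step number. We count each executed action as a simulator call, so a run makes at most $q$ calls.

The *local simulator* keeps a list of *discovered* walks, initially containing only the empty walk. On a call $(s,a)$, it looks for the first discovered walk $w$ with state $s$. If there is one and $w\oplus a$ is a walk, it discovers $w\oplus a$ and returns its state. Otherwise it answers "undefined". The *local run* is the policy's run against this simulator, whose list persists across steps. It is defined even if names collide.

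A call is *stray* if its state belongs to some walk but to no discovered walk. Names of undiscovered sequences are independent of all previous answers, so each call is stray with probability at most $W2^{-\lambda}$. If the names are distinct and no call is stray, the local run is the true run. By the choice of $\lambda$,

$$W2^{-\lambda}\le W^22^{-\lambda}\le e^{-\ell/8}.\tag{1}$$

Next, fix a gadget $G$ of level $j\ge1$, and let $C_{<j}=[j-1]\times[M]$. For each layer $\tau$ strictly inside stage $i$ of $G$, define $\rho_\tau:[M]\sqcup C_{<j}\to C$ by

$$\rho_\tau(a)=\pi_\tau(\text{color of }G_{i,a}),\qquad\rho_\tau(c)=\pi_\tau(c).$$

The *labeling for $G$* consists of these maps, together with $\pi_\tau$ at all other layers.

**Lemma A.1.** The labeling for $G$ is independent of all keys and decoys. Together with the keys at layers where no stage of $G$ starts, it determines the marks of all vertices reachable from the first vertex of $G$.

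*Proof.* The color of $G$ is either 0 or has first coordinate greater than $j$. So the $M$ children in a stage have distinct colors, none in $C_{<j}$. Whatever the keys and decoys are, the maps $\rho_\tau$ are therefore independent uniform injections, and the other $\pi_\tau$ are independent uniform permutations. This proves the first claim.

A vertex inside $G_{i,a}$ has either the color of $G_{i,a}$ or a color $c\in C_{<j}$. The keys of proper descendants of $G$ determine which, and $\rho_\tau$ then gives the mark. Colors on the spine of $G$ and after $G$ do not depend on the keys of $G$. ∎

### A.2 The First Move

**Lemma A.2.** The first action of the local run enters a safe child with probability at most $2/M+Q(4/M)^{d-1}+Q(32/M)^{\ell/4}$.

*Proof.* Condition on the names, the labeling for the root, and all keys except the one at layer 0. By Lemma A.1, the state of every path is now fixed. The only uncertainty in answering a call is whether an attempt to leave a gadget is allowed.

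We answer these attempts in a modified experiment that maintains a set of *exposed* gadgets.

- A level-0 gadget becomes exposed when a call attempts to leave it.
- A gadget of level $1\le j\le d-1$ becomes exposed as soon as, in one of its stages, either the decoy child or $M/2$ children are exposed.
- An attempt to leave an exposed gadget is answered correctly. An attempt to leave an unexposed gadget is always allowed.
- The experiment stops immediately when a gadget of level $d-1$ becomes exposed.

A correct answer for an exposed gadget needs its own decoys and whether it is its parent's decoy child. Thus, while $G$ is unexposed, its decoys have been consulted only through tests of whether a newly exposed child is a decoy child. All these tests were negative. Given the history, the decoys of $G$ are therefore independent, and each is uniform over the unexposed non-key children in its stage. There are at least $M-1-(M/2-1)=M/2$ such children.

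A wrong answer requires a typical word for an unexposed gadget. This word agrees with the decoys in some $\ell/4$ stages. That has conditional probability at most $2^\ell(2/M)^{\ell/4}=(32/M)^{\ell/4}$ per call.

Let $X_j$ count the level-$j$ gadgets exposed during the first decision. Then $X_0\le Q$. When a child of an unexposed gadget becomes exposed, it is the decoy child with conditional probability at most $2/M$. In addition, at most $(2/M)X_{j-1}$ gadgets of level $j$ become exposed by having $M/2$ exposed children. Hence

$$\mathbb E X_j\le\frac4M\,\mathbb E X_{j-1}.$$

The experiment therefore stops with probability at most $Q(4/M)^{d-1}$.

Finally, the experiment never consults the key or decoy of the root's first stage. These form a uniform pair of distinct actions, so the experiment outputs one of them with probability at most $2/M$. Unless it stops or answers wrongly, it agrees with the first decision of the local run. Adding the three bounds proves the lemma. ∎

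### A.3 Lucky Words

Before entering a gadget, a policy may learn its keys. It may then try to preserve them, both in its register and through its choice of state. The next lemma accounts for both.

**Lemma A.3.** With probability at most $3q^22^\mu Re^{-\ell/8}$, all of the following hold: the names are distinct, no call is stray, and the walk executed in the local run leaves some gadget with a lucky word.

*Proof.* Let $v$ be a walk ending at the first vertex of a gadget $G$ of positive level. Its *context* consists of $G$ and one value for each proper ancestor of $G$. This value is "unclean" if the ancestor's word so far has chosen a trap. Otherwise it is the number of keys chosen so far. Given the keys and decoys, the context determines which continuations of $v$ are walks. There are at most $2(\ell M)^d$ gadgets and $\ell+2$ values per ancestor, so at most $R$ possible contexts.

*Step 1: a fixed context.* Fix any such formal context $\kappa$, with gadget $G$, and a register content $m$. Draw two independent name tables $\nu$ and $\nu'$.

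The *virtual run* for $(\kappa,m)$ starts the policy at the first vertex of $G$, with register $m$ and the corresponding step number. It uses a fresh local simulator over continuations from that vertex. A continuation $u$ has name $\nu'(u)$, and attempts to leave ancestors are decided starting from the values in $\kappa$.

Let $E(\kappa,m)$ be the event that the virtual run does either of the following.

- (a) It attempts to leave $G$ with a lucky word.
- (b) It makes a call on a state it has not discovered, whose name occurs in $\nu$ or equals $\nu'(u)$ for an undiscovered $u$.

By (1), event (b) has probability at most $2qe^{-\ell/8}$.

For (a), condition on $\nu'$, the labeling for $G$, and the unordered pair {key, decoy} in each stage of $G$. Also condition on all keys and decoys at layers where no stage of $G$ starts. By Lemma A.1, the $\ell$ bits saying which member of each pair is the key remain independent and uniform.

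These bits affect no reachable mark, and they do not affect which reachable gadgets are traps. They influence the virtual run only through whether a clean word of $G$ is lucky. Modify the run by treating every clean word of $G$ as typical. The modified run is independent of the bits. By Hoeffding's inequality, each of its at most $q$ attempted words is lucky with probability at most $e^{-\ell/8}$. The two runs agree until the first lucky attempt. Hence

$$\Pr[E(\kappa,m)]\le3qe^{-\ell/8}.\tag{2}$$

*Step 2: the context chosen by the policy.* Fix $i\in[q]$. Perform the local run with names $\nu$ until it is about to discover its $i$-th nonempty walk $v$. Define a table $\nu^*$ by setting $\nu^*(v\oplus u)=\nu'(u)$ for all continuations $u$, including the empty one, and $\nu^*=\nu$ elsewhere. If there is no such $v$, put $\nu^*=\nu$.

No name of $v$ or of an extension of $v$ has yet been read. So $\nu^*$ is a uniform table, independent of the keys, decoys and permutations. The local run with $\nu^*$ has the same $i$-th discovery.

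Suppose that, under $\nu^*$, the names are distinct and no call is stray. Suppose also that the executed walk has prefix $v$, which ends at the first vertex of a gadget that it later leaves with a lucky word. Let $\kappa$ be the context of $v$, and let $m$ be the register content on arrival.

The virtual run for $(\kappa,m)$ copies the rest of the true run until it makes a call on the state of a walk that it has not itself discovered. If it makes such a call, (b) occurs. Otherwise (a) occurs. In either case $E(\kappa,m)$ holds. By (2) and a union bound over $\kappa$ and $m$, the supposed event has probability at most $3q\,2^\mu Re^{-\ell/8}$.

Every nonempty prefix of the executed walk is the $i$-th discovery for some $i\le q$. Summing over $i$ completes the proof. ∎

### A.4 Proof of Theorem 5.1

By (1), a name collision or a stray call has probability at most $(q+1)e^{-\ell/8}$. If neither occurs, Lemma 5.1 shows that success requires a safe first move or a lucky word. By Lemmas A.2 and A.3, the probability that names collide or the policy succeeds is at most $\varepsilon$. This bound survives averaging over the policy's coins. The success probability conditioned on distinct names is then also at most $\varepsilon$, so the same holds for some fixed problem. ∎

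### A.5 Proof of Theorem 2.1(1)

Put $L=\log N$ and choose

$$\ell=8(\mu+\lceil L^3\rceil),\qquad d=\Big\lfloor\frac L{2\log\ell}\Big\rfloor,\qquad M=2\lceil N^{k/5}\rceil,\qquad B=\lceil N^{1/4}\rceil.$$

For large $N$, we have $\log\ell\le4\log(\mu+L)$.

Suppose first that $d\ge2$. Then $\ell\le N^{1/4}$, $T\le3\sqrt N$, and $|C|=dM+1\le B^k$. The construction uses $(T+1)kB+\lambda+1=O(kN^{3/4})$ atoms. Its problems therefore lie in $\mathcal W(N,k)$.

Let $Q\le M^{d/4}$. Since $d-1\ge d/2$ and $\ell/4\ge d/2$, the second and third terms of $\varepsilon$ are at most $(16/M)^{d/4}$ and $(1024/M)^{d/4}$. Since $\log(q^2R)=O(kL^2)$, the last term is at most $2^{O(kL^2)-L^3}$. So $\varepsilon\to0$ uniformly in $\mu$. Using $d\ge L/(4\log\ell)$, we obtain

$$Q_k(N,\mu)\ge M^{d/4}\ge N^{kd/20}\ge N^{kL/(320\log(\mu+L))}.$$

If $d\le1$, then $L<16\log(\mu+L)$, so the claimed bound is at most $N^{k/20}$. Take $N^k$ actions, of which one, chosen uniformly, reaches the goal in a single step while the others are inapplicable. Any policy succeeds with probability at most $(Q+1)/N^k$. This gives the bound. ∎

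## B Proof of Theorem 5.2

The assumption gives a pseudorandom generator $f:\{0,1\}^n\to\{0,1\}^{2n}$ secure against polynomial-size circuits (Håstad et al., 1999). Such a generator is also one-way.

**Construction.** A state holds a seed $\sigma$, a lock $y$, a guess $x$, and scratch bits. Each data bit is represented by two complementary atoms. A straight-line Boolean program is implemented with one *counter* atom per instruction and one action per value of that instruction's input bits.

We use three copies of the following program, indexed by a phase $\phi\in\mathbb Z_3$. At the counter $\mathit{rest}_\phi$, the guess and scratch bits are zero, and the agent has two options.

- *Advance.* Flip every data bit twice. Compute $(\sigma',x')=f(\sigma)$. For each $i\in[n]$, add and then delete the atom $\mathit{cur}(\phi+1,i,1-x'_i)$. Set $\sigma:=\sigma'$ and $y:=f(x')$. Clear the guess and scratch bits, and go to $\mathit{rest}_{\phi+1}$.
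- *Guess.* Replace the counter by the atoms $\mathit{typing}$ and $\mathit{cur}(\phi,0,0)$. While $\mathit{typing}$ holds, the agent can replace $\mathit{cur}(\phi,i-1,\cdot)$ by $\mathit{cur}(\phi,i,c)$ and set $x_i:=c$, for either bit $c$. At position $n$, an action deletes $\mathit{typing}$ and the $\mathit{cur}$ atom and starts a check. The check adds $g$ if $f(x)=y$, clears the guess and scratch bits, and returns to $\mathit{rest}_\phi$.

Pad Advance so that it is longer than a complete Guess.

Choose $\sigma_0$ and $x^0$ uniformly and independently, and define $(\sigma_{e+1},x^{e+1})=f(\sigma_e)$. Let $r_e$ be the rest state with phase $e\bmod3$, seed $\sigma_e$ and lock $f(x^e)$. The initial state is $r_0$. *Epoch $e$* consists of $r_e$ and the states inside a Guess or Advance started there.

**Part 1.** Start IW(1) in epoch $e$, and suppose it finds no plan. Within that epoch, the first node at each counter or typing position contains a new atom and is kept. So the search reaches $r_{e+1}$. The counters of the next Advance are also new, so the search reaches $r_{e+2}$.

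Let $\phi=(e+2)\bmod3$. During that Advance, the search has seen every data atom and every atom $\mathit{cur}(\phi,i,1-x^{e+2}_i)$. Now consider the Guess from $r_{e+2}$. By the padding, no node of a later epoch is generated before this Guess ends. Its first node is kept because $\mathit{cur}(\phi,0,0)$ is new.

At position $i$, the node that types $1-x^{e+2}_i$ contains no new atom and is discarded. The node that types $x^{e+2}_i$ contains a new $\mathit{cur}$ atom and is kept. Only the guess $x^{e+2}$ reaches the check, whose counters are new. The search therefore reaches $g$, a contradiction.

**Part 2.** Fix a polynomial-size policy and a polynomial step bound $H$. Let $p_e$ be the probability that the policy, started at $r_e$, immediately chooses Guess and types a preimage of the lock.

For $e\le H$, a hybrid argument over the $e$ applications of $f$ shows that $(\sigma_e,x^e)$ is computationally indistinguishable from uniform. If it were uniform, a successful Guess would invert $f$ on a uniform input. Success can be tested in polynomial time, so $\max_{e\le H}p_e$ is negligible.

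The policy's behavior from $r_e$ depends only on that state and on fresh coins. Reaching $g$ within $H$ steps requires a successful Guess that starts at one of $H$ steps, in one of $H$ epochs. This has probability at most $H^2\max_{e\le H}p_e$, which is negligible. ∎
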